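\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hs}{\mathscr{H}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
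\DeclareMathOperator{\vect}{vec}

\title{Leverage-score Hankel Matrix Completion\\ via a Single Bernstein Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the recovery guarantee of Bokaei, Razavikia, Amini and Rini for direction of arrival (DOA) estimation. The guarantee says that Hankel nuclear-norm minimization restores a snapshot of a uniform linear array (ULA) whose elements are sampled according to their leverage scores. We first show that recovery is exact whenever one explicit matrix has small spectral norm. Then, we bound this norm by one application of the matrix Bernstein inequality. No dual certificate, golfing scheme or separate injectivity estimate is needed. The proof also saves a logarithmic factor and removes the assumption on the boundary rows of the singular vectors.
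\end{abstract}

\noindent\textbf{Index Terms:} Direction of arrival, Hankel matrix completion, leverage scores, null space condition, matrix concentration.

\section{Introduction}

When a few sources illuminate a ULA, the Hankel matrix of a snapshot has low rank. The outputs of inactive array elements can therefore be filled in by matrix completion before the DOAs are estimated. This is the EMaC method of Chen and Chi \cite{chenchi}, who proved that $O(r\log^4 n)$ uniformly chosen elements out of $n$ suffice for $r$ sources that satisfy an incoherence condition.

For unstructured matrices, incoherence can be dispensed with if the entries are sampled according to their leverage scores \cite{cbsw}. Bokaei, Razavikia, Amini and Rini \cite{source} carried this idea over to Hankel matrices; see also \cite{wli} for weighted liftings. Their main theorem gives perfect recovery when the $k$th element, of score $\mu_k$, is active with probability of order $\mu_k r^2\log^3(n)/n$ and the singular vectors satisfy a boundary condition. Its proof is deferred to a separate note, which we have not seen and do not use.

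The established route to such guarantees is duality \cite{chenchi,ye,zhang,li}. One shows that sampling is nearly isometric on a tangent space, and then constructs an approximate dual certificate. The usual construction is the golfing scheme of Gross \cite{gross}, which divides the samples into independent batches and iterates. In the Hankel setting, the iterates are followed in two additional weighted norms, each with its own concentration estimate \cite{chenchi,zhang}.

In this paper, we replace all of these steps by a bound on a single random matrix, and obtain a stronger theorem than that of \cite{source}. The matrix controls every perturbation that vanishes on the active elements, so a null space condition can be checked directly. The only result we import beyond elementary linear algebra and probability is the matrix Bernstein inequality \cite{tropp}, a tool that the golfing proofs use several times.

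The ingredients have precedents. The null space argument is the standard one of \cite{rfp,rxh}. Xu et al.\ \cite{xu} applied it to Hankel completion and obtained guarantees when few samples are missing. Bounding a trilinear form by the norm of a matrix unfolding is also a familiar device; see, e.g., \cite{mr}. What we add is the choice of an unfolding whose variance is controlled by the Hankel leverage scores.

\medskip
\noindent\textbf{Notations:}
We write $[n]=\{1,\dots,n\}$, and $\be_k$ is the $k$th standard basis vector. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\rF$ and $\|\cdot\|_*$; for vectors, $\|\cdot\|$ is the Euclidean norm. The superscripts $\rT$ and $\rH$ denote the transpose and the conjugate transpose. Further, $\otimes$ is the Kronecker product, $\vect$ stacks the columns of a matrix, and $\preceq$ is the positive semidefinite order. Logarithms are natural.

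\section{System Model}

Consider a ULA with $n\ge2$ elements. A snapshot is a nonzero vector $\by\in\mathbb{C}^n$ with entries $y_k=\sum_\ell b_\ell\, \mathrm{e}^{-\mathrm{j}2\pi\tau_\ell k}$, where $b_\ell$ is the amplitude of source $\ell$ and $\tau_\ell$ encodes its direction. Fix a pencil parameter $d\in[n]$ and put $d'=n-d+1$. The Hankel matrix $\Hs(\bx)\in\mathbb{C}^{d\times d'}$ of $\bx\in\mathbb{C}^n$ has entries $\Hs(\bx)_{ij}=x_{i+j-1}$. Let
\[
\Hs(\by)=\bU\boldsymbol{\Sigma}\bV^\rH,\qquad \bU\in\mathbb{C}^{d\times r},\quad \bV\in\mathbb{C}^{d'\times r},
\]
be a compact singular value decomposition (SVD). The rank $r$ is at most the number of sources. We make no other use of the form of $\by$.

As in \cite[Sec.~4]{source}, each index $k\in[n]$ is placed in the active set $\Omega$ independently with probability $p_k$. We observe $y_k$ for $k\in\Omega$ and interpolate the array by solving
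\begin{equation}\label{eq:emac}
\min_{\bg\in\mathbb{C}^n}\ \|\Hs(\bg)\|_*\qquad\text{s.t.}\qquad g_k=y_k\ \text{ for all }k\in\Omega .
\end{equation}

\section{Proposed method}

Let $w_k=\min\{k,\,d,\,d',\,n+1-k\}$ be the length of the $k$th anti-diagonal. The real matrices $\bA_k=\Hs(\be_k)/\sqrt{w_k}$ form an orthonormal basis of the Hankel matrices. The matrix $\bA_k\bA_k^\rT$ is diagonal, with entry $1/w_k$ for each row that the anti-diagonal meets and $0$ for the other rows. The same holds for $\bA_k^\rT\bA_k$ and the columns. In particular, $\|\bA_k\|=1/\sqrt{w_k}$.

\begin{definition}[\cite{source}]
The leverage scores of $\by$ are
\[
\mu_k=\frac nr\max\big\{\|\bU^\rH\bA_k\|_\rF^2,\ \|\bA_k\bV\|_\rF^2\big\},\qquad k\in[n].
\]
\end{definition}

The orthogonal projection onto the tangent space at $\Hs(\by)$ is
\[
\PT(\bM)=\bU\bU^\rH\bM+(\bI-\bU\bU^\rH)\bM\bV\bV^\rH .
\]
Its two terms are orthogonal, and each has rank at most $r$. The vectors $\bt_k=\vect\PT(\bA_k)\in\mathbb{C}^{dd'}$ therefore satisfy
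\begin{equation}\label{eq:t}
\|\bU^\rH\bA_k\|_\rF^2\le\|\bt_k\|^2\le\frac{2r\mu_k}{n},
\qquad\qquad
\sum_{k=1}^n\bt_k\bt_k^\rH\preceq\bI .
\end{equation}
The last relation is Bessel's inequality, since the $\bt_k$ are orthogonal projections of orthonormal vectors.

Our method is to pair each $\bt_k$ with $\bA_k$ in a Kronecker product. This reduces recovery to one norm bound.

\begin{lemma}\label{lem}
Let $\xi_1,\dots,\xi_n$ be real numbers with $\xi_k=1$ for all $k\notin\Omega$, and let
\[
\bG=\sum_{k=1}^n\xi_k\,\bt_k\otimes\bA_k\ \in\ \mathbb{C}^{d^2d'\times d'} .
\]
If $\|\bG\|<1/\sqrt{8r}$, then $\by$ is the unique solution of \eqref{eq:emac}.
\end{lemma}

\begin{proof}
Let $\bg\ne\by$ be feasible, and write $\bD=\Hs(\bg-\by)=\sum_kh_k\bA_k$ with $h_k=\tr(\bA_k^\rT\bD)$. Since $h_k=0$ on $\Omega$, we have $h_k=\xi_kh_k$ for every $k$. Set
\[
\bz=\vect\PT(\bD)=\sum_k\xi_kh_k\bt_k,
\qquad
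\bW=(\bz^\rH\otimes\bI_d)\,\bG=\sum_k\xi_k(\bz^\rH\bt_k)\bA_k .
\]
Then
\[
\|\bz\|^2=\tr(\bW^\rT\bD)\le\|\bW\|\,\|\bD\|_*\le\|\bz\|\,\|\bG\|\,\|\bD\|_* .
\]
As $\PT(\bD)$ has rank at most $2r$, it follows that
\[
\|\PT(\bD)\|_*\le\sqrt{2r}\,\|\bz\|\le\sqrt{2r}\,\|\bG\|\,\|\bD\|_*<\tfrac12\|\bD\|_* .
\]
The column and row spaces of $\bB=\bD-\PT(\bD)=(\bI-\bU\bU^\rH)\bD(\bI-\bV\bV^\rH)$ are orthogonal to those of $\Hs(\by)$. Concatenating the two SVDs gives $\|\Hs(\by)+\bB\|_*=\|\Hs(\by)\|_*+\|\bB\|_*$. Hence, by the triangle inequality,
\begin{align*}
\|\Hs(\bg)\|_*&\ge\|\Hs(\by)\|_*+\|\bB\|_*-\|\PT(\bD)\|_*\\
&\ge\|\Hs(\by)\|_*+\|\bD\|_*-2\|\PT(\bD)\|_*>\|\Hs(\by)\|_* .\qedhere
\end{align*}
\end{proof}

To bound $\|\bG\|$ we use the matrix Bernstein inequality \cite[Theorem~1.6]{tropp}. Let $\bZ_k$ be finitely many independent complex $N_1\times N_2$ random matrices with $\E\bZ_k=\mathbf{0}$ and $\|\bZ_k\|\le R$ almost surely. If $\|\sum_k\E\bZ_k^\rH\bZ_k\|\le\sigma^2$ and $\|\sum_k\E\bZ_k\bZ_k^\rH\|\le\sigma^2$, then for every $u>0$,
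\begin{equation}\label{eq:bern}
\mathbb{P}\Big(\Big\|\sum_k\bZ_k\Big\|\ge u\Big)\le(N_1+N_2)\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
\end{equation}

\section{Guarantee for perfect recovery}

\begin{theorem}\label{thm}
For any pencil parameter $d$, the vector $\by$ is the unique solution of \eqref{eq:emac} with probability at least $1-n^{-13}$, provided that
\begin{equation}\label{eq:p}
p_k\ge\min\Big\{1,\ \frac{6400\,\mu_kr^2\log^2n}{n}\Big\}\qquad\text{for all }k\in[n].
\end{equation}
\end{theorem}

\begin{proof}
Transposing the Hankel matrices changes neither \eqref{eq:emac} nor the scores, so assume $d\le d'$. Put $\alpha=1/(3200\,r\log^2n)<1$. By \eqref{eq:t} and \eqref{eq:p},
\begin{equation}\label{eq:alpha}
\|\bt_k\|^2\le\alpha p_k\qquad\text{if }p_k<1 .
\end{equation}
We need two facts about anti-diagonals. The short ones, with $w_k<d$, take each length $1,\dots,d-1$ twice. Since $1/i\le\int_{i-1/2}^{i+1/2}\mathrm{d}x/x$,
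\begin{equation}\label{eq:short}
\sum_{k:\,w_k<d}\frac1{w_k}\le2\log(2d-1)\le2\log n .
\end{equation}
An anti-diagonal with $w_k=d$ meets every row, so $\|\bt_k\|^2\ge\|\bU^\rH\bA_k\|_\rF^2=r/w_k$. By \eqref{eq:alpha},
\begin{equation}\label{eq:long}
p_kw_k\ge1/\alpha\qquad\text{if }w_k=d\text{ and }p_k<1 .
\end{equation}

Split the indices with $p_k<1$ into $S=\{k:p_k<1/w_k\}$ and $J=\{k:1/w_k\le p_k<1\}$. With $\delta_k$ the indicator of $k\in\Omega$, choose
\[
\xi_k=1\quad(k\in S),\qquad \xi_k=1-\delta_k/p_k\quad(k\in J),\qquad \xi_k=0\quad(p_k=1).
\]
Almost surely $\xi_k=1$ for all $k\notin\Omega$, as Lemma~\ref{lem} requires. By \eqref{eq:long}, every anti-diagonal in $S$ is short. So \eqref{eq:alpha} and \eqref{eq:short} bound the contribution of $S$ to $\|\bG\|$ by
\begin{equation}\label{eq:S}
\sum_{k\in S}\|\bt_k\|\,\|\bA_k\|\le\sum_{k\in S}\sqrt{\frac{\alpha p_k}{w_k}}\le\sum_{k\in S}\frac{\sqrt\alpha}{w_k}\le2\sqrt\alpha\,\log n .
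\end{equation}

For $k\in J$, the matrices $\bZ_k=\xi_k\,\bt_k\otimes\bA_k$ are independent and centered, and both $|\xi_k|$ and $\E\xi_k^2$ are at most $1/p_k$. By \eqref{eq:alpha},
\[
\|\bZ_k\|\le\sqrt{\frac{\alpha}{p_kw_k}}\le\sqrt\alpha,
\qquad
\Big\|\sum_{k\in J}\E\bZ_k^\rH\bZ_k\Big\|\le\alpha\Big\|\sum_{k=1}^n\bA_k^\rT\bA_k\Big\|
=\alpha\max_{j\in[d']}\sum_{k=j}^{j+d-1}\frac1{w_k}\le\alpha(2\log n+1).
\]
The last step uses \eqref{eq:short} for the short anti-diagonals; the other terms, at most $d$ in number, equal $1/d$. For the second variance, $\E\bZ_k\bZ_k^\rH\preceq(p_kw_k)^{-1}\,\bt_k\bt_k^\rH\otimes\bI_d$. Applying \eqref{eq:alpha} to the short anti-diagonals and \eqref{eq:long} to the others, and then \eqref{eq:short} and \eqref{eq:t}, we get
\[
\Big\|\sum_{k\in J}\E\bZ_k\bZ_k^\rH\Big\|
\le\Big\|\sum_{k\in J}\frac{\bt_k\bt_k^\rH}{p_kw_k}\Big\|
\le\sum_{k:\,w_k<d}\frac{\alpha}{w_k}+\alpha\Big\|\sum_{k=1}^n\bt_k\bt_k^\rH\Big\|
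\le\alpha(2\log n+1).
\]
Since $n\ge2$, we may use \eqref{eq:bern} with $R=\sqrt\alpha$, $\sigma^2=4\alpha\log n$ and $N_1+N_2=(d^2+1)d'\le n^3$. This gives
\[
\mathbb{P}\Big(\Big\|\sum_{k\in J}\bZ_k\Big\|\ge18\sqrt\alpha\,\log n\Big)\le n^3\exp\Big(-\frac{162}{4+6}\log n\Big)\le n^{-13}.
\]
Outside this event, \eqref{eq:S} yields $\|\bG\|<20\sqrt\alpha\,\log n=1/\sqrt{8r}$, and Lemma~\ref{lem} completes the proof.
\end{proof}

\noindent\textbf{(i) The original guarantee:}
Theorem~1 of \cite{source} asserts recovery with probability at least $1-n^{-10}$ when, for a universal constant $c$,
\[
p_k\ge\min\Big\{1,\ \frac{\max(c\mu_kr^2\log^3n,\ 1)}{n}\Big\}
\qquad\text{and}\qquad
\min\big\{\|\bU\bU^\rH\be_1\|^2,\ \|\bV\bV^\rH\be_{d'}\|^2\big\}\ge\frac1{8\log n}.
\]
For $c=10^4$, the first condition alone implies \eqref{eq:p}, because $10^4\log2>6400$. So Theorem~\ref{thm} contains that result. It needs neither the boundary condition nor the floor $p_k\ge1/n$, and it has $\log^2n$ in place of $\log^3n$. With equality in \eqref{eq:p}, the expected number of active elements is at most $6400\,r^2\log^2n$ times the average score.

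\medskip
\noindent\textbf{(ii) Uniform selection:}
The statement in \cite{source} also mentions uniformly drawn indices, which is the case $p_k=m/n$ for all $k$. If these $p_k$ satisfy \eqref{eq:p} for an integer $m$, one may also take $\Omega$ uniformly among the $m$-element subsets of $[n]$. Indeed, enlarging $\Omega$ preserves unique recovery, and a binomial variable with integer mean $m$ is at most $m$ with probability at least $1/2$. The failure probability is then at most $2n^{-13}\le n^{-10}$.

\section{Conclusion}

We derived the leverage-score guarantee for Hankel matrix completion from one deterministic lemma and one application of the matrix Bernstein inequality, under weaker hypotheses than before. The Hankel structure helps because the reciprocal lengths of the short anti-diagonals sum to only $O(\log n)$. Like the theorem of \cite{source}, the result concerns the true leverage scores rather than their estimates from a first snapshot. It also keeps the factor $r^2$, so it does not supersede the bound of \cite{chenchi}, which is linear in $r$ for incoherent sources.

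\end{document}
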